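# The Cost of Weights in Approximate Lifted Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted inference algorithm is expected to scale polynomially with the size of the domain. The lower bounds of Jaeger (2015) for quantifier-free formulas concern algorithms that also scale polynomially with the representation size of the weights. We ask how much the weights alone can cost. We answer this for knowledge bases of positively weighted, quantifier-free formulas in one variable, with unary (Skolem) functions, arbitrary relations and equality. For this class we give a deterministic approximation scheme that is polynomial in the domain size for every choice of weights. Its dependence on the magnitude of the weights is a tower of exponentials of height $d+2$, where $d$ is the term depth. Unless NETIME = ETIME, this cannot be reduced to a polynomial in a tower of height $d-2$. Thus the class admits approximate lifted inference, but no single elementary function bounds the cost of its weights.

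## 1 Introduction

Probabilistic logic models describe distributions over relational structures of any size by a fixed list of weighted formulas (Richardson and Domingos 2006). Lifted inference (Poole 2003) tries to answer queries without grounding these formulas. Its usual criterion of success is a running time polynomial in the domain size $n$ (Van den Broeck 2011).

For exact inference much is known about when this can be achieved. Two-variable logic is tractable (Van den Broeck 2011; Van den Broeck et al. 2014), also with a functionality axiom (Kuusisto and Lutz 2018) or counting quantifiers (Kuželka 2021). Three-variable logic is $\#\mathrm P_1$-hard (Beame et al. 2015). With function symbols the boundary comes earlier. Kuželka (2026) shows that model counting is polynomial for one-variable logic with equality and one unary function, and hard once a second variable or a second function is added. For approximate inference there are general algorithms with accuracy guarantees (van Bremen and Kuželka 2020), but these call a propositional model counter and are not guaranteed to be polynomial in $n$.

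The numerical weights play little role in this literature. Beame et al., for example, note that their upper bounds remain valid when the weights are part of the input. An exception is Jaeger (2015), who extends the lower bounds of (Jaeger 2000) to approximate inference with quantifier-free formulas. His reduction imitates Skolem functions by means of weights that grow exponentially with $n$. It therefore excludes only algorithms that are also polynomial in the representation size $l(\mathbf w)$ of the weights. He argues that this qualification is harmless for the usual exact algorithms, and remarks that approximate algorithms might escape it.

This suggests a question. *Is there a syntactic class of models that is approximately liftable for every choice of weights, and hard only because the weights can vary? If so, how fast must the running time grow with the weights?*

In this paper we find such a class by keeping the Skolem functions as function symbols and allowing a single variable. For this class we prove matching kinds of upper and lower bounds.

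- For fixed positive weights, the partition function and all ground atom probabilities can be approximated deterministically in time polynomial in $n$. This holds with any number of unary functions, and so reaches beyond the boundary for exact counting.
- The dependence on the weights is a tower of exponentials whose height is the term depth, up to an additive error of two. Hardness persists when the weights grow only like an iterated logarithm of $n$.

We know of no earlier result of either kind. The situation resembles monadic second-order model checking, which is linear in the structure and non-elementary in the formula (Frick and Grohe 2004). Here, however, the formulas are fixed and the tower is applied to a numerical parameter.

Several ingredients are borrowed. Counting by types underlies the two-variable algorithms cited above. Truncating an expansion of the partition function is a familiar approach to approximate counting (Barvinok 2016). Encodings of computations by unary functions go back at least to Grandjean (1990), and the calibration of two competing alternatives is from Jaeger (2015).

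Section 2 defines the models, and Section 3 collects two standard tools. Section 4 contains the results, and Section 5 discusses what they mean for the design of algorithms. The longer proofs are in the appendix.

## 2 Weighted Feature Models with Skolem Functions

We use the framework of Jaeger (2015). A knowledge base $KB(\mathbf w)$ is a finite list of weighted formulas $\phi_i:w_i$. An interpretation $I$ over $D=\{1,\dots,n\}$ has weight $\prod_i w_i^{\#(i,I)}$, where $\#(i,I)$ counts the true groundings of $\phi_i$. The partition function $Z$ is the sum of all weights, and division by $Z$ gives the distribution $P_{KB,n}$.

**Definition 1.** A knowledge base is a *soft Skolem knowledge base* if

1. its signature consists of unary function symbols and of relation symbols of any arity, including zero;
2. its formulas are quantifier-free, may use equality, and contain no variable other than $x$;
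3. its weights are positive rational numbers.

Its *term depth* is the maximal nesting depth of function symbols.

Such formulas arise when a sentence $\forall x\exists y_1\dots\exists y_k\,\psi$ is Skolemized, and when a model refers to objects through functional attributes.

**Example 1.** The following knowledge base has term depth 2.

$$
\begin{array}{lcl}
\mathit{smokes}(x)\leftrightarrow \mathit{smokes}(\mathit{partner}(x)) &:& w_1\\
\mathit{partner}(\mathit{partner}(x))=x &:& w_2\\
\mathit{knows}(x,\mathit{boss}(\mathit{partner}(x))) &:& w_3
\end{array}
$$

We measure the weights in two ways. Their *representation size* $l(\mathbf w)$ is the total number of bits in their numerators and denominators. Their *magnitude* is
$$\|\mathbf w\|=\max_i\max\{2,\,w_i,\,1/w_i\}.$$
Towers are written $\exp_0(t)=t$ and $\exp_{j+1}(t)=2^{\exp_j(t)}$.

A query is a ground atom $R(e_1,\dots,e_r)$ with $r\ge0$ and $e_i\in D$. An algorithm *$\epsilon$-approximates* it if it returns its probability up to an additive error $\epsilon$. The formulas are always fixed, and constants hidden in $O(\cdot)$ may depend on them. The inputs are $n$ and $\mathbf w$.

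## 3 Types and Tableaux

The first tool is exact counting for soft Skolem knowledge bases that have only unary relations and no equality. Let there be $k$ function symbols, and let the term depth be at most $d$, where $d\ge1$.

A *$0$-type* assigns truth values to the relation symbols. A *$(j+1)$-type* $\tau$ consists of a $0$-type and an arbitrary $j$-type $f\tau$ for each function symbol $f$. Every element of an interpretation has a $j$-type, which restricts to its $i$-type for $i\le j$. The product of the weights of the formulas true at an element depends only on its $d$-type $\tau$, and we denote it by $W^0(\tau)$.

Consider a map $a\mapsto\tau(a)$ from $D$ to $d$-types. By induction on $j$, it gives the true types of an interpretation if and only if

**(T)** each $a$ has the $0$-type prescribed by $\tau(a)$, and $\tau(f(a))$ restricts to $f\tau(a)$ for all $a$ and $f$.

Let $N_\tau$ be the number of elements of $d$-type $\tau$, and let $N(\sigma)$ be the number whose type restricts to $\sigma$. By (T), the interpretations with count vector $\mathbf N$ have total weight

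$$
Z^0(\mathbf N)=n!\prod_\tau\frac1{N_\tau!}\Big(W^0(\tau)\prod_f N(f\tau)\Big)^{N_\tau}.\tag{1}
$$

With $M$ the number of $d$-types, there are at most $(n+1)^M$ count vectors. Moreover, given the types of all elements, the values $f(a)$ are independent, and $f(a)$ is uniform on a set of size $N(f\tau(a))$.

The second tool is an encoding of NETIME. A set $L\subseteq\mathbb N$ is in NETIME (ETIME) if and only if $\{1^m: m\in L\}$ is in NP (P).

A *tile system* is a finite set $\Gamma$ with relations $H,V\subseteq\Gamma^2$, subsets of *input*, *end* and *final* tiles, and a start tile $\gamma_0$. We require that:

- $\gamma_0$ is both an input tile and an end tile;
- final tiles are end tiles and are not input tiles;
- $H$ never leads from a non-input tile to an input tile, and it leads from an input tile to a non-input tile only if the former is an end tile.

A *tableau* is a sequence of tiles that starts with $\gamma_0$, ends with its only final tile, and has consecutive tiles related by $H$. Cutting it after each end tile must give rows of lengths $1,2,3,\dots$. For each tile $\gamma$ that is not an end tile, the tile $\gamma'$ at the same position in the previous row must satisfy $V(\gamma',\gamma)$. The input tiles then fill the first $m$ rows for some $m$, which we call the *input* of the tableau.

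**Proposition 1.** For $L\in$ NETIME there are a tile system and an integer $C\geq 1$ such that a tableau with input $m\ge1$ exists if and only if $m\in L$. If $m\in L$ and $m\ge2$, there is one with at most $m^C$ tiles.

*Proof.* This is the usual encoding of computations by tiles (van Emde Boas 1997). Take a nondeterministic polynomial-time machine for $\{1^m:m\in L\}$ with one tape, infinite to the right. The input rows spell $1,11,\dots,1^m$. Row $m+1$ holds the initial configuration, and $H$ places the head on the tile that follows the last input tile. Each further row holds a successor configuration, and the end tile of each non-input row adds a blank cell. The relation $V$ transmits cell contents, while $H$ moves the head between neighbours. The relation $H$ also passes a flag to the right that records an accepting state, and an end tile is final exactly when this flag is set. ∎

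## 4 Complexity Results

We begin with the algorithm, and then show that its dependence on the weights is essentially unavoidable.

### 4.1 The Upper Bound

**Theorem 1.** Let $KB$ be a soft Skolem knowledge base of term depth $d\ge1$. There are a constant $c$ and a deterministic algorithm that, given $n$, $\mathbf w$ and $0<\epsilon\le1/2$, computes $Z$ up to a factor $1\pm\epsilon$ in time

$$
\exp_{d+2}(\|\mathbf w\|^c)\cdot(1/\epsilon)^{c\log\log(4/\epsilon)}\cdot(n+l(\mathbf w))^c .
$$

**Corollary 1.** For fixed $\epsilon>0$, every ground atom can be $\epsilon$-approximated in time $\exp_{d+2}(\|\mathbf w\|^{O(1)})\,(n+l(\mathbf w))^{O(1)}$.

Our plan is to pass to a simplified model to which (1) applies, and to restore the true features for one element at a time. This gives a sequence of partition functions whose last term is $Z$. We show that the last term can be extrapolated from the first few.

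We treat each truth assignment to the nullary symbols separately and add the results. So assume that there are no nullary symbols and no variable-free formulas. Let $W(x)$ be the product of the weights of the formulas true at $x$. Choose $\omega=\|\mathbf w\|^{O(1)}\ge2$ so that every product of distinct weight parameters lies in $[1/\omega,\omega]$. Let $T$ be the set of words of length at most $d$ over the function symbols. We read words as terms, so that a suffix is applied first.

**The free model.** In each atom $R(t_1(x),\dots,t_r(x))$ of $KB$ write $t_i=\alpha_i\beta$, where $\beta$ is the longest common suffix of the $t_i$. We call $\pi=(R,\alpha_1,\dots,\alpha_r)$ a *pattern*, and replace the atom by $P_\pi(\beta(x))$ with a new unary symbol $P_\pi$. We replace an equation by *true* if its sides are the same word, and by *false* otherwise.

The result is a knowledge base of the kind treated in Section 3. We denote its element weights, partition function, distribution and expectation by $W^0$, $Z^0$, $P^0$ and $E^0$.

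**Restoring the true features.** Fix an interpretation of the free signature. A pair $(\pi,y)$ with $y\in D$ is a *slot*. It has the value $P_\pi(y)$, and it *addresses* the ground atom $R(\alpha_1(y),\dots,\alpha_r(y))$. An element $x$ *reads* one slot $(\pi,\beta(x))$ for each relational atom of $KB$.

For $A\subseteq D$, go through the elements of $A$ in increasing order, and through the slots of each in the order of the atoms of $KB$. Give each addressed ground atom the value of the first slot that addresses it. These values and the functions determine the weight of each $x\in A$ in the original knowledge base. Call it $W^A(x)$, and put

$$
\Phi(A)=\prod_{x\in A}\frac{W^A(x)}{W^0(x)},\qquad \mu_j=E^0\,\Phi(\{1,\dots,j\}).
$$

For fixed functions, distinct ground atoms receive their values from distinct slots, which depend on the functions only. If the slot values are independent and uniform, then so are the values of the addressed atoms. Hence, writing $\mathcal I$ and $\mathcal I^0$ for the sets of all interpretations of the two signatures,

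$$
Z=\frac{|\mathcal I|}{|\mathcal I^0|}\,Z^0\mu_n .\tag{2}
$$

**Lemma 1.** For $j\le n$, the numbers $Z^0$ and $\mu_j$ can be computed exactly in time $(j+2)^{O(j)}(n+l(\mathbf w))^{O(1)}$.

**Critical elements.** The two models differ only near short cycles. Consider the multigraph on $D$ that has an edge from $a$ to $f(a)$ for every $a$ and $f$. A *short cycle* is a cycle with at most $4d$ edges, disregarding their directions. Loops and pairs of parallel edges count as cycles. For $A\subseteq D$ let

$$
\mathrm{Out}(A)=\{t(a):t\in T,\ a\in A\},\qquad \mathrm{In}(A)=\{x:\mathrm{Out}(\{x\})\cap A\ne\emptyset\}.
$$

By some fixed rule choose a maximal family of vertex-disjoint short cycles, and let $F$ be its set of vertices. The elements of $\mathrm{In}(\mathrm{Out}(F))$ are *critical*, and $B$ is their number.

**Lemma 2.** If $x$ is not critical, then $\Phi(A\cup\{x\})=\Phi(A)$ for all $A$.

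**Lemma 3.** For all $n$ we have $E^0(1+4\omega^2)^B\le\Lambda$, where $\Lambda=\exp_{d+2}(\omega^{O(1)})$.

*Proof of Theorem 1.* Let $\hat\Phi(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\Phi(A')$, so that $\Phi(D)=\sum_A\hat\Phi(A)$. By symmetry $E^0\Phi(A)=\mu_{|A|}$. The terms with $|A|\le s$ therefore have expectation

$$
\tilde\mu=\sum_{i=0}^{\min(s,n)}\binom ni\sum_{j=0}^i(-1)^{i-j}\binom ij\mu_j .\tag{3}
$$

This is Newton's extrapolation of $\mu_0,\dots,\mu_s$ to the index $n$. The algorithm returns (2) with $\tilde\mu$ in place of $\mu_n$.

By Lemma 2, $\hat\Phi(A)=0$ unless all elements of $A$ are critical. Also $|\hat\Phi(A)|\le(2\omega^2)^{|A|}$. Thus

$$
|\mu_n-\tilde\mu|\le E^0\sum_{i>s}\binom Bi(2\omega^2)^i\le2^{-s}E^0(1+4\omega^2)^B\le2^{-s}\Lambda .
$$

Lemma 2 also gives $\Phi(D)\ge\omega^{-2B}$, so $\mu_n\ge1/\Lambda$ by Jensen's inequality. The relative error is at most $2^{-s}\Lambda^2$. It is at most $\epsilon$ for

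$$
s=\exp_{d+1}(\omega^{O(1)})+\lceil\log_2(1/\epsilon)\rceil ,\tag{4}
$$

and Lemma 1 gives the stated running time. ∎

### 4.2 The Lower Bound

**Theorem 2.** Assume NETIME $\ne$ ETIME. For every $d\ge2$ there is a soft Skolem knowledge base of term depth $d$, with unary relation symbols and one nullary symbol $a()$, that has the following property. For no $\epsilon<1/2$ can $a()$ be $\epsilon$-approximated in time polynomial in $n$, $l(\mathbf w)$ and $\exp_{d-2}(\|\mathbf w\|)$.

For $d=2$ this excludes algorithms polynomial in $n$ and $l(\mathbf w)$, even if they may also be polynomial in the magnitude of the weights. As $d$ grows, it excludes every tower of fixed height.

One would like to reward the interpretations that contain a tableau. With small weights this fails, because a single violated constraint can fake an accepting computation and is cheap. We instead reward *walkers*, which are chains of elements that pass through a tableau and check it. A tableau with the correct input supports long profitable chains. Without such a tableau, every chain loses weight at a steady rate.

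Fix $L\in$ NETIME $\setminus$ ETIME and the tile system of Proposition 1. Put $j=d-2$. The knowledge base has three parts.

**Tableaux.** We use a unary relation $Q_\gamma$ for each tile, and functions $\mathit{next}$, $\mathit{beg}$ (beginning of the row), $\mathit{up}$ and $\mathit{fix}$. We call these the *tableau symbols*. An element *carries* $\gamma$ if it satisfies $Q_\gamma$ and no other tile relation. Let $\chi(x,x',x'')$ be the formula of term depth 1 that states the following.

1. Both $x$ and $x'$ carry a tile, and $\mathit{fix}(x)=x$.
2. If $x$ carries a final tile, then $x'$ carries $\gamma_0$. Otherwise their tiles are related by $H$.
3. If $x$ carries an end tile, then $\mathit{beg}(x')=x'$. If this tile is not final, then also $\mathit{up}(x')=\mathit{beg}(x)$, and $x'$ carries no end tile.
4. If $x$ carries no end tile, then $\mathit{beg}(x')=\mathit{beg}(x)$ and $\mathit{up}(x')=\mathit{next}(x'')$. Moreover, $x''$ carries a tile related by $V$ to that of $x$, and $x'$ carries an end tile if and only if $x''$ does.

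An element $e$ is *regular* if $\chi(e,\mathit{next}(e),\mathit{up}(e))$ holds. A *run* of length $t$ is a sequence $e,\mathit{next}(e),\dots,\mathit{next}^{t-1}(e)$ of regular elements.

The instance $m\ge2$ of $L$ enters through scores. Let

$$
\mathrm{sc}(\gamma)=\begin{cases}
2m-1&\text{for input end tiles,}\\
-2&\text{for other input tiles,}\\
\tfrac12-m^2&\text{for final tiles,}\\
0&\text{otherwise.}
\end{cases}
$$

An input row of length $i$ has score $2m+1-2i$. A tableau with input $m'$ therefore has score $\frac12-(m-m')^2$.

**Lemma 4.** If $m\notin L$, then every run in every interpretation has score at most $4m^2$. If $m\in L$, then there is an interpretation with $\ell\le m^C$ elements, all regular, that form one $\mathit{next}$-cycle of score $1/2$.

**Walkers.** We add functions $p,p',p'',\mathit{suc},\mathit{pre},\mathit{mark}$, the *walker symbols*. Let $\mathit{good}(y)$ be the following formula of term depth 2:

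$$
\begin{aligned}
&\mathit{mark}(y)=y\ \wedge\ \mathit{mark}(\mathit{suc}(y))=\mathit{suc}(y)\ \wedge\ \mathit{pre}(\mathit{suc}(y))=y\\
\wedge\ &p'(y)=\mathit{next}(p(y))\ \wedge\ p''(y)=\mathit{up}(p(y))\ \wedge\ p(\mathit{suc}(y))=p'(y)\\
\wedge\ &\chi(p(y),p'(y),p''(y)).
\end{aligned}
$$

Along a $\mathit{suc}$-chain of good elements, the values of $p$ form a run. Each link of the chain prescribes six function values and offers $n$ choices of an element. A reward of about $n^5$ per good element is thus needed to break even.

**Amplifiers.** We obtain this reward from small weights. For each tile $\gamma$, let $G_\gamma$ be a word of $j$ distinct new function symbols, with different symbols for different tiles. The knowledge base is

$$
\begin{array}{lcll}
a()\wedge \mathit{good}(G_\gamma(x))\wedge Q_\gamma(p(G_\gamma(x)))&:&w_\gamma&(\gamma\in\Gamma)\\
\neg a()\wedge x=x&:&w_*.
\end{array}
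$$

Its term depth is $j+2=d$. A good element now collects a weight once for each of its preimages under $G_\gamma$. The effect is described by the iterates $\psi^j$ of $\psi(w)=e^{w-1}$.

**Lemma 5.** Let $G$ be a composition of $j$ independent uniformly random functions on $D$. Let $A\subseteq D$ have $t$ elements, let $w\ge1$, and put $\lambda=\psi^j(w)$. Then $E\,w^{|G^{-1}(A)|}\le\lambda^t$. If $t(2+2\ln\lambda)^j\le\sqrt n$, then also $E\,w^{|G^{-1}(A)|}\ge(2e)^{-j}\lambda^t$.

Given $m$, we set

$$Y=8m^{C+2},\qquad n=Y^{10},\qquad w_*=1+Y^{-8}.$$

We choose rational $w_\gamma\geq 1$ such that $\lambda_\gamma=\psi^j(w_\gamma)$ satisfies

$$
\frac{\mathrm{sc}(\gamma)}{m^2}-\frac3Y\ \le\ \ln\frac{\lambda_\gamma}{n^5}\ \le\ \frac{\mathrm{sc}(\gamma)}{m^2}-\frac1Y .\tag{5}
$$

Let $\bar Z$ be the average weight of the interpretations in which $a()$ is true.

**Lemma 6.** For all large $m$, we have $\ln\bar Z\le60Y$ if $m\notin L$, and $\ln\bar Z\ge Y^3/4$ if $m\in L$.

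*Proof of Theorem 2.* Every interpretation in which $a()$ is false has weight $w_*^n$. So $P_{KB,n}(a())=\bar Z/(\bar Z+w_*^n)$, where $Y^2/2\le\ln w_*^n\le Y^2$. By Lemma 6 this probability tends to 1 along $m\in L$ and to 0 along $m\notin L$. An $\epsilon$-approximation with $\epsilon<1/2$ thus decides $L$ for all large $m$.

It remains to bound the parameters. By (5), $e^{-2}n^5\le\lambda_\gamma\le e^2n^5$. On the relevant range the derivative of $\psi^j$ is $n^{O(1)}$, so bisection finds suitable $w_\gamma$ with $O(\log n)$ bits in polynomial time. For large $m$ we have $w_\gamma\ge4$, and $2^w\le\psi(w)$ for $w\ge4$. Hence

$$
\exp_{d-2}(\|\mathbf w\|)\le\max_\gamma\lambda_\gamma\le e^2n^5 .\tag{6}
$$

All three parameters of the theorem are polynomial in $m$. An algorithm polynomial in them would put $L$ in ETIME. ∎

Depth 2 is the least possible in Theorem 2. At depth 1, once the unary relations are fixed, $W(x)$ depends only on the function values at $x$. The sum over the functions then factorizes, and exact inference is polynomial in $n$ and $l(\mathbf w)$.

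## 5 Oblivious Algorithms and Small Domains

Jaeger (2015, Section 4.3) considers algorithms whose sequence of operations does not depend on the weights. He argues that, under a mild condition on their arithmetic, such algorithms are polynomial in $l(\mathbf w)$ as soon as they are polynomial in $n$. By Theorem 2, no algorithm with this property approximates all soft Skolem knowledge bases, unless NETIME = ETIME. Corollary 1 shows that they can nevertheless all be approximated in time polynomial in $n$.

Our algorithm needs to inspect the weights in only one place, the choice of $s$ in (4). If we instead take $s=\lfloor\log n/\log\log n\rfloor$, then it runs in time polynomial in $n$ and $l(\mathbf w)$. For fixed $\epsilon$ it is accurate whenever

$$n\ge\exp_{d+2}(\|\mathbf w\|^{O(1)}).$$

By (6), on the other hand, the hard instances of Theorem 2 satisfy

$$n\ge\exp_{d-2}(\|\mathbf w\|)^{1/6}.$$

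Inference in these models therefore becomes easy once the domain is large enough for the weights, but the required size can be a tower in their magnitude. An asymptotic analysis with fixed weights sees only the first of these facts.

The restriction to one variable is what keeps the two parameters apart. With a second variable, the formula $\phi(x)\wedge y=y$ of weight $w$ acts like $\phi(x)$ with weight $w^n$.

## 6 Conclusion

Soft Skolem knowledge bases separate two notions of approximate liftability, assuming NETIME $\ne$ ETIME. They are tractable for every fixed weight vector and intractable when the weights are part of the input. The cost of the weights is a tower whose height lies between $d-2$ and $d+2$. We have not determined the exact height. The algorithm does not cover constants, function symbols of higher arity or hard constraints, and it is open whether the tower remains necessary without equality.

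## Appendix: Proofs

*Proof of Lemma 1.* We obtain $Z^0$ by summing (1). The value $\Phi(\{1,\dots,j\})$ is determined by the following *explored part* of the interpretation:

- the set $\mathrm{Out}(\{1,\dots,j\})$, which has $q\le j|T|$ elements;
- the $d$-types of these elements;
- the values $f(t(x))$ for $x\le j$ and words $t$ of length less than $d$.

Rename the elements outside $\{1,\dots,j\}$ as $j+1,\dots,q$ in order of first appearance. This leaves $(j+2)^{O(j)}$ explored parts. Each stands for $(n-j)!/(n-q)!$ labelled ones of equal weight.

Discard the explored parts that violate (T). The total free weight of the interpretations with a given remaining part is a sum over count vectors $\mathbf N$. Its terms are those of (1) with two changes. The multinomial coefficient distributes types only over the other $n-q$ elements, and the factor $N(f\tau(a))$ is omitted for each prescribed value $f(a)$. This sum is computable in polynomial time, with an exponent independent of $j$. Multiplying by $\Phi$, summing over the explored parts and dividing by $Z^0$ gives $\mu_j$. ∎

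*Proof of Lemma 2.* Let $x$ be non-critical. By maximality, every short cycle meets $F$.

First, the elements $t(x)$, $t\in T$, are distinct. Otherwise two different directed walks of length at most $d$ lead from $x$ to the same element. Their union contains a short cycle inside $\mathrm{Out}(\{x\})$, and $x$ is critical.

Second, suppose that a slot $(\pi,y)$ read by $x$ addresses the same atom as a slot $(\pi',y')$. We show that the two slots are equal. Write $\pi=(R,\alpha_1,\dots,\alpha_r)$ and $\pi'=(R,\alpha'_1,\dots,\alpha'_r)$. Let $H_i$ be the union of the walk from $y$ along $\alpha_i$ and the walk from $y'$ along $\alpha_i'$. Both walks end at $\alpha_i(y)\in\mathrm{Out}(\{x\})$.

If some $H_i\cup H_{i'}$ contains a cycle, then this cycle is short, so one of the four walks meets $F$. The endpoint of that walk lies in $\mathrm{Out}(F)\cap\mathrm{Out}(\{x\})$, which is impossible. Hence every $H_i\cup H_{i'}$ is a tree, and the path from $y$ to $y'$ in $H_i$ is the same for all $i$.

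This path is obtained by cancelling the common last edges of the two walks in $H_i$. It runs forwards along a suffix of $\alpha_i$, and then backwards along a suffix of $\alpha_i'$. These two words do not depend on $i$. Since the words of a pattern have no nonempty common suffix, both are empty. So $y=y'$ and the walks cancel completely, which gives $\pi=\pi'$.

The two facts imply $W^{A\cup\{x\}}(x)=W^0(x)$. They also imply that adding $x$ to $A$ changes the value of no atom addressed from $A$. ∎

*Proof of Lemma 3.* We prove two claims.

**Claim 1.** Suppose that the values $f(a)$ are independent, and that each equals any given element with probability at most $K/n$, where $K\ge1$. Then $E\,\kappa^B\le\exp_{d+1}((2K\kappa)^{O(1)})$ for all $\kappa\ge1$.

We sum over all possible families of vertex-disjoint short cycles. A family with vertex set $F$ has $|F|$ edges, so it is present with probability at most $(K/n)^{|F|}$. Condition on its presence, and expose the function values needed to determine $A=\mathrm{Out}(F)$. Only values at elements of $A$ have been used, so the values at all other elements retain their distribution.

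The set $\mathrm{In}(A)$ is the vertex set of a forest of depth at most $d$ with roots $A$. Its edges point towards the roots and start outside $A$. Give each possible forest the weight $\kappa^{\#\text{vertices}}(K/n)^{\#\text{edges}}$. The total weight of the trees of depth at most $i$ with a given root is at most $\theta_i$, where

$$\theta_0=\kappa,\qquad\theta_{i+1}=\kappa\, e^{kK\theta_i}.$$

This holds because the root selects its children from $kn$ possible edges, and $(1+K\theta_i/n)^{kn}\le e^{kK\theta_i}$. The conditional expectation of $\kappa^{|\mathrm{In}(A)|}$ is therefore at most $\theta_d^{|A|}\le\theta_d^{|T||F|}$.

There are at most $(2kn)^\ell$ possible cycles with $\ell$ edges. Hence

$$
E\,\kappa^B\le\exp\Big(\sum_{\ell=1}^{4d}\big(2kK\theta_d^{|T|}\big)^\ell\Big).
$$

Since $\theta_d\le\exp_d((2K\kappa)^{O(1)})$, the claim follows.

**Claim 2.** There is $\delta=\omega^{-O(1)}$, $\delta<1$, with the following property. Call an interpretation *unbalanced* if some $(d-1)$-type has fewer than $\delta n$ elements. Then $P^0(\text{unbalanced})\le2(n+1)^M2^{-\delta n}$.

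Put $\delta_{-1}=1$ and

$$
\delta_i=\frac{(\delta_{i-1}/2M)^k}{8M\,\omega^2\,4^{2kM}}\quad(0\le i<d),\qquad\delta=\delta_{d-1}.
$$

Let $\mathbf N$ be an unbalanced count vector with $Z^0(\mathbf N)>0$. Take the least $i$ such that $N(\sigma)<\delta_in$ for some $i$-type $\sigma$.

Choose a $d$-type $\tau$ that restricts to $\sigma$ and has $N(f\tau)\ge\delta_{i-1}n/M$ for all $f$. This is possible because $f\tau$ can be any $(d-1)$-type that restricts to $f\sigma$, independently for each $f$. If $i=0$, it can be any $(d-1)$-type at all. Let $\tau^*$ be a most frequent $d$-type. Then $N_{\tau^*}\ge n/M$, and so $\tau^*\ne\tau$.

Move $\lfloor\delta_in\rfloor$ elements from $\tau^*$ to $\tau$, one at a time. If there is any move, then $n\ge8M$. Throughout the process,

$$N_{\tau^*}\ge\frac n{2M},\qquad N_\tau\le2\delta_in,\qquad N(f\tau)\ge\frac{\delta_{i-1}n}{2M}.$$

Each move multiplies (1) by at least

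$$
\frac1{4M\delta_i}\cdot\omega^{-2}\cdot\Big(\frac{\delta_{i-1}}{2M}\Big)^k\cdot\Big(1-\frac{2M}n\Big)^{kn}\ \ge\ 2 .
$$

The four factors account for the multinomial coefficient, the weight of the moved element, its function values, and the function values of all other elements. Thus $Z^0(\mathbf N)\le2^{1-\delta n}Z^0$. Summing over $\mathbf N$ proves the claim.

Now let $\kappa=1+4\omega^2$ and $\rho=\delta/(2\log_2\kappa)$. We bound three contributions to $E^0\kappa^B$.

- On balanced interpretations, condition on the types of all elements. Claim 1 with $K=1/\delta$ gives the bound $\exp_{d+1}(\omega^{O(1)})$.
- Unbalanced interpretations with $B\le\rho n$ contribute at most $2(n+1)^M2^{-\delta n/2}\le\omega^{O(1)}$, by Claim 2.
- The distribution $P^0$ is at most $\omega^{2n}$ times the uniform distribution. So the interpretations with $B>\rho n$ contribute at most the uniform expectation of $(\kappa\,\omega^{2/\rho})^B$. By Claim 1 with $K=1$, this is at most $\exp_{d+2}(\omega^{O(1)})$. ∎

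*Proof of Corollary 1.* We may assume that $\epsilon\le1/2$ is rational. The probability of a nullary atom is a ratio of sums of partition functions approximated in Theorem 1.

An atom $R(e,\dots,e)$ has probability $E[X]/n$ by symmetry, where $X$ counts the $x$ with $R(x,\dots,x)$. Add this formula to $KB$ with weight $1+\epsilon/n$. The partition function is multiplied by $E(1+\epsilon/n)^X$, which exceeds $1+\epsilon E[X]/n$ by at most $\epsilon^2$ and is not smaller than it. Approximating both partition functions to relative error $\epsilon^2$ gives $E[X]/n$ up to $O(\epsilon)$.

Finally, let the atom have two different arguments. Given the functions, only $O(n)$ ground atoms affect the weight, and each other atom is true with probability $1/2$. The query is one of at least $n(n-1)$ symmetric atoms, so its probability is $1/2+O(1/n)$. We return $1/2$, except that the finitely many sizes $n=O(1/\epsilon)$ are handled by enumeration. ∎

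*Proof of Lemma 4.* Cut a run after each end tile into *pieces*. By clauses 3 and 4, on every piece but the first, $\mathit{beg}$ points to the first element of that piece.

Let such a piece $e_1,\dots,e_i$ end with an end tile that is not final, and let $e'_1,e'_2,\dots$ be the next piece. By clause 3, $\mathit{up}(e'_1)=e_1$ and $e_1'$ carries no end tile. By clause 4 and induction, $\mathit{up}(e'_h)=e_h$ for $h\le i$, and the first end tile is carried by $e'_{i+1}$. So the next piece has length $i+1$ and satisfies the $V$-constraints, unless the run stops earlier.

Now cut the run after each final tile into *blocks*. Every block other than the first and the last is a tableau. If $m\notin L$, its input differs from $m$, and its score is negative.

Within any block, each piece consists entirely of input tiles or entirely of non-input tiles, and the input pieces come first. Only input pieces that contain an end tile can have a positive score. The first piece has score at most $2m-1$. The others have strictly increasing lengths, so together they score at most $\sum_{i=1}^m(2m+1-2i)=m^2$. The first and last blocks thus contribute at most $2(m^2+2m)\le4m^2$.

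If $m\in L$, take a tableau with input $m$ and at most $m^C$ tiles. Let $\mathit{next}$ run through it cyclically, let $\mathit{fix}$ be the identity, and let $\mathit{beg}$ point to the beginning of the row. Let $\mathit{up}$ point to the tile above, or to the beginning of the row for an end tile. Then all elements are regular, and the score is $1/2$. ∎

*Proof of Lemma 5.* We use induction on $j$. The case $j=0$ is trivial. For $j\geq1$ let $\nu=\psi^{j-1}(w)=1+\ln\lambda$. The preimage of $A$ under the outermost function has a binomial size $X$ with parameters $n$ and $t/n$, and

$$
\lambda^te^{-t^2\nu^2/n}\le E\,\nu^X=\Big(1+\frac{t(\nu-1)}n\Big)^n\le\lambda^t .
$$

The upper bound follows from the induction hypothesis.

For the lower bound, the assumption reads $t(2\nu)^j\le\sqrt n$, so $E\,\nu^X\ge\lambda^t/e$. Reweighting the distribution of $X$ by $\nu^X$ gives a binomial distribution with mean at most $t\nu$. By Markov's inequality, the values $X\le2t\nu$ contribute at least half of $E\,\nu^X$. For these values $X(2+2\ln\nu)^{j-1}\le t(2\nu)^j\le\sqrt n$, and the induction hypothesis applies. ∎

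*Proof of Lemma 6.* All probabilities refer to a uniformly random interpretation. Define the *value* of a run as the product of $\lambda_\gamma/n^5$ over its tiles. For a good element $y$, write $\lambda(y)=\lambda_\gamma$, where $\gamma$ is the tile of $p(y)$.

*The case $m\notin L$.* By Lemma 4 and (5), a run of length $t$ has value at most $e^{4-t/Y}$. A run whose last element is mapped by $\mathit{next}$ to its first can be repeated arbitrarily often. Its value is therefore at most $e^{-t/Y}$.

Averaging over the amplifier functions with Lemma 5 gives $\bar Z\le E\prod_{y\text{ good}}\lambda(y)$. Fix the tableau symbols, and let $X$ be the number of fixed points of $\mathit{fix}$. At most $X$ elements are regular.

The function $\mathit{suc}$ is injective on the good elements. Its edges starting at good elements thus form vertex-disjoint cycles and paths, where only the last vertex of each path is not good.

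For a possible cycle or path, consider the event that its edges belong to $\mathit{suc}$ and start at good elements. Define its *activity* as the expectation of the indicator of this event times the product of $\lambda(y)$ over these elements. The event and the product depend only on the walker symbols at the vertices of the cycle or path. For disjoint ones they are independent. Summing over all disjoint collections bounds the conditional expectation of $\prod\lambda(y)$ by $\exp(\mathcal A)$, where $\mathcal A$ is the sum of all activities.

There are at most $n^{t+1}$ paths $y_1,\dots,y_{t+1}$. For each of the $n$ choices of $p(y_1)$, the event prescribes $6t+2$ function values:

- $\mathit{suc}$, $p'$ and $p''$ at $y_1,\dots,y_t$;
- $\mathit{pre}$ at $y_2,\dots,y_{t+1}$;
- $p$ and $\mathit{mark}$ at all $t+1$ vertices.

The total activity of paths is therefore at most

$$
\sum_{t\ge1}n^{t+1}\cdot n\cdot n^{-6t-2}\cdot n^{5t}e^{4-t/Y}\le e^4Y .
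$$

There are at most $n^t/t$ cycles of length $t$. For each of at most $X$ choices of $p(y_1)$, the event prescribes $6t$ values, and the run is closed. The total activity of cycles is at most

$$
X\sum_{t\ge1}\frac{e^{-t/Y}}t\le X\ln(2Y).
$$

Since $E(2Y)^X=(1+(2Y-1)/n)^n\le e^{2Y}$, we obtain $\ln\bar Z\le(e^4+2)Y\le60Y$.

*The case $m\in L$.* Let $e_0,\dots,e_{\ell-1}$ be the cycle from Lemma 4. By (5), the logarithm of its value is at least

$$\frac1{2m^2}-\frac{3\ell}Y\ \ge\ \frac1{8m^2}\ \ge\ \frac\ell Y.$$

With probability $n^{-4\ell}2^{-|\Gamma|\ell}$, the tableau symbols realize this cycle on $\{1,\dots,\ell\}$. Assume that they do. Choose a multiple $t$ of $\ell$ with $Y^4/2\le t\le Y^4$.

For a sequence $y_0,\dots,y_{t-1}$ of distinct elements, consider the following event:

- $\mathit{suc}(y_i)=y_{(i+1)\bmod t}$ and $p(y_i)=e_{i\bmod\ell}$ for all $i$;
- all $y_i$ are good;
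- $\mathit{mark}$ has no other fixed point.

Its probability is $n^{-6t}(1-1/n)^{n-t}\ge n^{-6t}/e$. Since $t^2\le Y^8$ and $n=Y^{10}$, there are at least $n^t/2$ sequences. Two of these events can overlap only if the sequences are rotations of each other, so every outcome belongs to at most $t$ of them.

On such an event the good elements are exactly the $y_i$. For large $m$ we have $t(2+2\ln\lambda_\gamma)^j\le Y^5=\sqrt n$. By Lemma 5, the average weight over the amplifier functions is at least $(2e)^{-j|\Gamma|}n^{5t}e^{t/Y}$. Altogether,

$$
\bar Z\ \ge\ n^{-4\ell}\,2^{-|\Gamma|\ell}\cdot\frac{(2e)^{-j|\Gamma|}}{2e\,t}\cdot e^{t/Y}.
$$

As $\ell\le Y$, this gives $\ln\bar Z\ge Y^3/2-O(Y\ln Y)\ge Y^3/4$ for large $m$. ∎
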